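\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}

\newcounter{shared}
\newtheorem{theorem}[shared]{Theorem}
\newtheorem{lemma}[shared]{Lemma}
\newtheorem{observation}[shared]{Observation}
\newtheorem{proposition}[shared]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Nearly Tight Trial Bounds for Coverage Algorithms\\ in Approximate DNF Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monte Carlo algorithms for DNF model counting of Karp, Luby and Madras, and of Burkhardt, Harris and Schmitt, are built from trials. Each trial picks a clause and draws a random assignment satisfying it. An $(\eps,\delta)$ approximation for $m$ clauses takes $\Theta(m\log(1/\delta)/\eps^2)$ trials in the worst case. We ask how far this number can be reduced by \emph{coverage algorithms}, which access the distribution of assignments only through clause weights and trials and which, like the algorithms above, are correct for every distribution.

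For unweighted formulas, the optimal exponent of $m$ in the $\eps^{-2}$ term is $\kappa=2-\log_\varphi 2=0.5595\ldots$, where $\varphi$ is the golden ratio. We give explicit formulas on which every coverage algorithm needs $\Omega\bigl(\frac{m^\kappa\log(1/\delta)}{\eps^2\log m}\bigr)$ trials. We also give a coverage algorithm that uses $O((m^\kappa\eps^{-2}+m\eps^{-1.262})\log(1/\delta))$ trials with no increase in asymptotic work. The bounds match up to a factor $\log m$ when $\eps\le m^{-0.6}$. We also determine the exponent for variable weights in any fixed range $[b,1-b]$. The main tool is a sharp inequality for the first true clause of an ordered formula.
\end{abstract}

\section{Introduction}

The \emph{DNF counting problem} asks for the probability $\mu$ that a formula $\Phi$ in Disjunctive Normal Form is true when its variables are set independently at random. It arises in network reliability and in query evaluation for probabilistic databases. Exact computation is \#P-hard, but the algorithms of \cite{KL} and \cite{KLM} (KLM) find in polynomial time an \emph{$(\eps,\delta)$ approximation}, that is, a value $\hat\mu$ with
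\[
\Pr\bigl(|\hat\mu-\mu|\le\eps\mu\bigr)\ge 1-\delta .
\]

Recently, \cite{BHS} developed a lazy version of KLM (L-KLM), as well as a Main Algorithm which scans the clauses in a fixed order. All of these algorithms repeat the same kind of \emph{trial}: they select a clause with probability proportional to its weight and draw an assignment satisfying it. The analysis of \cite{BHS} is governed by an overlap parameter $p\in[1/m,1]$, the ratio of $\mu$ to the total weight of the $m$ clauses. Their Theorem~3 shows that the Main Algorithm runs $\Theta\bigl(\frac{\log(1/\delta)}{p\eps^2}\bigr)$ trials. This count is the source of the $n/p$ terms, for $n$ variables, in their randomness bound and in the running time of KLM. They observe that the worst case $p=\Theta(1/m)$ is typical of many benchmarks.

It is natural to try to save trials by selecting clauses more carefully, since many clauses add little to the union. For unions of arbitrary sets, the known bounds remain linear in $m$. This holds for the worst-case variance bound of \cite{OMC}, and \cite{BLNRW} show that $\Omega(m/\eps^2)$ volume, sampling and membership queries are needed in total. The hard sets in the latter result are not clauses. In the other direction, the sparsification theorems of \cite{GMR} and \cite{LWZ} show that a formula of small width is well approximated by few clauses. Their bounds have unspecified constants in the exponent and give nothing for wide clauses. None of these results determines the number of trials needed for DNF formulas.

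Our main contribution is to find the exact exponent of $m$ for the class of \emph{coverage algorithms}. Such an algorithm knows the formula and the clause weights, selects the clause for each trial adaptively, and has unlimited computing power. Its only other access to the distribution is through its trials, and it must be correct whether or not the variables are independent. KLM, L-KLM and the Main Algorithm belong to this class. We measure its cost on independent variables with weights in $[b,1-b]$, for a constant $b\in(0,1/2]$. The exponent is
\begin{equation}\label{eq:kappa}
\kappa=2-\frac1\sigma,\qquad\text{where $\sigma\in(\tfrac12,1)$ solves}\quad (1-b)^{2\sigma}+b^{\sigma}=1 .
\end{equation}
For unweighted counting, $b=1/2$ and $2^\sigma$ is the golden ratio. Two other exponents appear in our results:
\begin{equation}\label{eq:lambdatau}
\lambda=\frac{2\log(1/b)}{\log((2-b)/b)},\qquad
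\tau=\frac{b\log(1/b)}{b\log(1/b)+(1-b)\log(1/(1-b))}.
\end{equation}
Table~\ref{tab:exp} lists some values.

\begin{table}[ht]
\centering
\caption{The three exponents, rounded to three decimals.}
\label{tab:exp}
\begin{tabular}{c|cccc}
\toprule
$b$ & $1/2$ & $1/4$ & $1/10$ & $1/100$\\
\midrule
$\kappa$ & 0.560 & 0.673 & 0.760 & 0.862\\
$\lambda$ & 1.262 & 1.425 & 1.564 & 1.740\\
$\tau$ & 0.500 & 0.616 & 0.708 & 0.822\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:bounds} compares the earlier algorithms with our lower bound (Theorem~\ref{thm:lower}) and our Thinned Algorithm (Theorem~\ref{thm:upper}). The last two rows agree up to a factor $\log m$ once $\eps\le m^{-(1-\kappa)/(2-\lambda)}$. If running time is ignored, the lower bound is attained up to this factor for every $\eps\le1/4$ (Observation~\ref{obs:all}).

\begin{table}[ht]
\centering
\caption{Expected costs up to constant factors, for weights in $[b,1-b]$. Here $T=\log(1/\delta)/\eps^2$ and $w$ is the average clause width. The last row is a worst-case bound for coverage algorithms.}
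\label{tab:bounds}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll}
\toprule
Algorithm & Trials & Work\\
\midrule
KLM & $T/p$ & $T(mw+n/p)$\\
L-KLM & $T/p$ & $Tmw$\\
Main & $T/p$ & $Tmw\log(2/p)$\\
\midrule
Thinned & $T\min\{1/p,\ m^\kappa+m\eps^{2-\lambda}\}$ & $Tmw$\\
Lower bound & $T(m^\kappa/\log m+m\eps)$ & \\
\bottomrule
\end{tabular}
\end{table}

We also determine how far $p$ itself can be improved by deleting clauses (Theorem~\ref{thm:prune}). For fixed $\eps$ and weights in $[b,1-b]$, one can always reach $1/p\le m^{\tau+o(1)}$ while losing at most an $\eps$ fraction of $\mu$, and the exponent $\tau$ is optimal. The same argument shows that, for fixed $\eps$, an unweighted formula of maximum width $k$ is approximated by $4^{k+o(k)}$ of its clauses, and that the base $4$ is optimal (Proposition~\ref{prop:sparse}). In this range \cite{LWZ} give $2^{O(k)}$.

Our lower bound needs no complexity assumption, but it concerns trials and not running time in general. It does not apply to algorithms outside the coverage model, such as the hashing-based counters of \cite{MSV}.

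\section{Preliminaries and notation}

We mostly follow the notation of \cite{BHS}. A \emph{clause} $C$ is a conjunction of literals on distinct variables, and its \emph{width} $W(C)$ is the number of these literals. A formula $\Phi$ is a disjunction of $m$ non-empty clauses of average width $w$, involving $n$ variables. A \emph{subformula} is obtained by deleting clauses.

For a distribution $\rho$ on assignments $\nu$, we write $\rho(C)$ for the probability that $C$ is true and $\mu=\mu(\Phi)$ for the probability that $\Phi$ is true. We only consider distributions with $\rho(C)>0$ for all $C\in\Phi$. We set
\[
\rho(\Phi)=\sum_{C\in\Phi}\rho(C),\qquad p=p(\Phi)=\frac{\mu}{\rho(\Phi)} .
\]
Since $\rho(C)\le\mu$ for every clause, $p\ge1/m$.

We call $\rho$ \emph{$b$-balanced} if the variables are independent and each is true with a probability in $[b,1-b]$. The \emph{unweighted} case is $b=1/2$. Throughout, $b\in(0,1/2]$ is fixed and hidden constants may depend on it. The left side of the equation in \eqref{eq:kappa} decreases with $\sigma$, exceeds one at $\sigma=1/2$, and is below one at $\sigma=1$. So $\sigma$ is well defined and $0<\kappa<1$. Since $1<2-b<1/b$, we also have $1<\lambda<2$.

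We assume $\eps,\delta\in(0,1/4]$ and write $T=\log(1/\delta)/\eps^2$. When bounding work, we charge constant time for an arithmetic operation and for sampling a variable. After $O(m)$ preprocessing, a clause can be selected in proportion to its weight in constant time. Logarithms are natural unless a base is shown.

\section{Coverage Sampling}

A \emph{trial on $C$} returns a fresh assignment drawn from $\rho$ conditioned on $C$ being true. A \emph{coverage algorithm} receives $\Phi$, $b$, $\eps$, $\delta$ and the numbers $\rho(C)$ for $C\in\Phi$. It may run trials on clauses of its choice, inspect the assignments, and perform any randomized computation. It must return an $(\eps,\delta)$ approximation of $\mu$ for every distribution $\rho$.

Some requirement like the last one is needed, since an algorithm that knew $\rho$ to be uniform could find $\mu$ by enumeration with no trials. The existing Monte Carlo algorithms meet it. For example, the Main Algorithm accepts an assignment with $L$ true clauses with probability $1/L$, so each trial is accepted with probability $p$ under any distribution. Independence is used only to implement the trials efficiently.

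Fix an order $C_1,\dots,C_m$ of the clauses. Following \cite{KL}, we say that a trial on $C_j$ \emph{succeeds} if $C_j$ is the first true clause. Let $\theta_j$ be the probability of this, and let $x_j=\rho(C_j)/\mu\le1$. Every satisfying assignment has exactly one first true clause, so for any distribution
\begin{equation}\label{eq:basic}
\sum_j x_j\theta_j=1,\qquad \sum_j x_j=1/p .
\end{equation}

Suppose we select $C_j$ with probability $q_j$ and record $\rho(C_j)/q_j$ on success and zero otherwise. This estimates $\mu$ without bias, with second moment $\mu^2\sum_j x_j^2\theta_j/q_j$. Selection in proportion to weight gives $\mu^2/p$. The allocation of \cite{Neyman}, with $q_j$ proportional to $x_j\sqrt{\theta_j}$, gives $\mu^2\bigl(\sum_j x_j\sqrt{\theta_j}\bigr)^2$. For arbitrary sets this need not help, because all $x_j$ can be constant while all $\theta_j$ are $\Omega(1/m)$. The next theorem rules this out for clauses under a balanced distribution.

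\begin{theorem}\label{thm:ineq}
Let $0<s<1<r$ satisfy $(1-b)^r+b^s\le1$. For every formula, every order of its clauses and every $b$-balanced distribution,
\[
\sum_{j=1}^m x_j^{\,r}\,\theta_j^{\,s}\le 1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The algorithm uses two special cases.

\begin{lemma}\label{lem:two}
For every order of the clauses and every $b$-balanced distribution,
\[
\sum_j x_j\sqrt{\theta_j}\le m^{\kappa/2}
\qquad\text{and}\qquad
\sum_j x_j^2\,\theta_j^{\,2-2/\lambda}\le1 .
\]
\end{lemma}
\begin{proof}
Theorem~\ref{thm:ineq} with $r=2\sigma$ and $s=\sigma$ gives $\sum_j(x_j\sqrt{\theta_j})^{2\sigma}\le1$. By H\"older's inequality, $\sum_jx_j\sqrt{\theta_j}\le m^{1-1/(2\sigma)}=m^{\kappa/2}$. For the second bound, take $r=2$ and $s=2-2/\lambda=1-\frac{\log(2-b)}{\log(1/b)}$. Then $b^s=b(2-b)=1-(1-b)^2$, so the theorem applies.
\end{proof}

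\section{The Lower Bound}

Call an assignment \emph{private to $C$} if it satisfies $C$ and no other clause. Such assignments can only be seen by running trials on $C$. We show that an algorithm must see many of them, using the change-of-measure method of \cite{Wald}, which \cite{DKLR} also use for their lower bound on mean estimation. The perturbation has to preserve every clause weight, since the algorithm knows these exactly.

\begin{lemma}\label{lem:change}
Suppose that under $\rho$ all clauses of $\Phi$ have the same weight, and that a trial on any clause returns a private assignment with the same probability $\zeta>0$. Suppose also that $\mu\le1/2$ and $p\le1/4$. Then under $\rho$, the number $N$ of trials of any coverage algorithm satisfies
\[
\E[N]\ge\frac{\log(1/\delta)}{128}\Bigl(\frac{\zeta}{p^2\eps^2}+\frac1{p\eps}\Bigr).
\]
\end{lemma}
\begin{proof}
The private assignments have total probability $\zeta\rho(\Phi)=\zeta\mu/p$. This is at most $\mu$, so $\zeta\le p$. Define
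\[
\Delta=\frac{3\eps p(1-\zeta)}{1-p}\le4\eps p,\qquad \zeta'=\zeta+\Delta\le\frac12 .
\]
To form $\rho'$, multiply the probability of each private assignment by $\zeta'/\zeta$ and that of each other satisfying assignment by $(1-\zeta')/(1-\zeta)$. Every clause keeps its weight. The satisfying assignments now have total mass
\[
\mu'=\frac{\zeta'\mu}{p}+\Bigl(\mu-\frac{\zeta\mu}{p}\Bigr)\frac{1-\zeta'}{1-\zeta}
=\mu\Bigl(1+\frac{\Delta(1-p)}{p(1-\zeta)}\Bigr)=(1+3\eps)\mu<1 .
\]
Rescale the falsifying assignments to have total mass $1-\mu'$. Then $\rho'$ is a distribution, and the algorithm receives the same input under $\rho$ and $\rho'$.

Conditioned on any clause, the two distributions differ only in the probability that the assignment is private. Write $\mathrm{kl}(y,z)$ for the Kullback--Leibler divergence between Bernoulli distributions with means $y$ and $z$. The divergence of one trial is
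\[
\mathrm{kl}(\zeta,\zeta')\le\frac{\Delta^2}{\zeta'(1-\zeta')}\le\frac{2\Delta^2}{\zeta+\Delta}.
\]
We may assume that $\E[N]$ is finite. Under $\rho$, each trial adds $\mathrm{kl}(\zeta,\zeta')$ to the log-likelihood ratio of the execution in conditional expectation, whichever clause is chosen. These increments are bounded. By optional stopping, the divergence of the whole execution is $\E[N]\,\mathrm{kl}(\zeta,\zeta')$.

Consider the event that the algorithm returns a value at most $(1+\eps)\mu$. It has probability at least $1-\delta$ under $\rho$. Since $(1-\eps)(1+3\eps)>1+\eps$, it has probability at most $\delta$ under $\rho'$. The data-processing inequality gives
\[
\E[N]\,\mathrm{kl}(\zeta,\zeta')\ge\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta .
\]
So $\E[N]\ge\frac18\log(1/\delta)\,(\zeta/\Delta^2+1/\Delta)$, and the claim follows from $\Delta\le4\eps p$.
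\end{proof}

Our examples are threshold functions. For $1\le k<\ell$, define
\[
\Psi_{\ell,k}=\bigvee_{S\subseteq\{1,\dots,\ell\},\ |S|=k}\Bigl(v_0\wedge\bigwedge_{i\in S}v_i\Bigr).
\]
The variables are independent, $v_0$ is true with probability $1/2$, and each other variable is true with probability $1-b$. This distribution is $b$-balanced. The role of $v_0$ is to ensure $\mu\le1/2$. A trial returns a private assignment exactly when the $\ell-k$ variables outside its clause are all false. Hence
\begin{equation}\label{eq:threshold}
\zeta=b^{\ell-k},\qquad \frac1p\ge\binom{\ell}{k}(1-b)^k .
\end{equation}

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$ and all $\eps,\delta\in(0,1/4]$, there are a monotone formula with at most $m$ clauses and a $b$-balanced distribution on which every coverage algorithm runs
\[
\Omega\Bigl(\Bigl(\frac{m^\kappa}{\eps^2\log m}+\frac m\eps\Bigr)\log\frac1\delta\Bigr)
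\]
trials in expectation.
\end{theorem}
\begin{proof}
It suffices to give one formula for each of the two terms. The formula $\Psi_{m,1}$ has $1/p\ge m/2$, so Lemma~\ref{lem:change} gives the second term.

For the first term, let $\alpha=(1-b)^{2\sigma}$, so that $1-\alpha=b^\sigma$. Take $k=\lfloor\alpha\ell\rfloor$ and $M=\binom\ell k$. We have $M=e^{\Theta(\ell)}$, and increasing $\ell$ by one multiplies $M$ by a bounded factor. We can therefore choose $\ell=\Theta(\log m)$ with $\Omega(m)\le M\le m$. By \eqref{eq:threshold}, the formula $\Psi_{\ell,k}$ has
\[
\frac{\zeta}{p^2}\ge M^2(1-b)^{2k}b^{\ell-k}
=M^{\kappa}\Bigl(\binom\ell k\alpha^k(1-\alpha)^{\ell-k}\Bigr)^{1/\sigma}.
\]
The binomial probability in parentheses is $\Omega(\ell^{-1/2})$ by Stirling's formula. Since $1/\sigma<2$, we get $\zeta/p^2=\Omega(m^\kappa/\log m)$. In particular $p\le1/4$ for large $m$, and Lemma~\ref{lem:change} applies.
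\end{proof}

\section{Thinned Algorithm}

To approach the lower bound, we must learn enough about the values $\theta_j$ to allocate the trials. Algorithm~\ref{alg:thin} proposes clauses in proportion to their weights, but runs a trial on a proposed clause $C_j$ only with some probability $a_j$. A pilot stage chooses these probabilities. We call one proposal, together with its trial if there is one, a \emph{round}.

The number of rounds is set by the following stopping rule.

\begin{theorem}[\citealp{DKLR}]\label{thm:dklr}
There is a procedure which, given $\eps$, $\delta$ and independent copies of a random variable $Z\in[0,1]$ with unknown mean $z>0$, returns an $(\eps,\delta)$ approximation of $z$. The expected number of copies it reads is $O\bigl(T\max\{\mathrm{Var}(Z),\eps z\}/z^2\bigr)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Thinned Algorithm}
\label{alg:thin}
\begin{algorithmic}[1]
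\REQUIRE Formula $\Phi$, clause weights, and parameters $b,\eps,\delta$.
\STATE Put the clauses in a uniformly random order $\pi=(C_1,\dots,C_m)$.
\STATE \label{line:crude}Run trials on clauses selected in proportion to weight until two have succeeded. Let $N_0$ be the number of these trials.
\STATE $\tilde\mu\gets\rho(\Phi)/N_0$ ; $h\gets\lceil\eps^{-\lambda}\rceil$
\FOR{$j=1,\dots,m$}
  \STATE $f_j\gets h\eps^2\tilde\mu/\rho(C_j)$
  \IF{$f_j\ge1$}
    \STATE $a_j\gets1$
  \ELSE
    \STATE Run $h$ \emph{pilot trials} on $C_j$, and let $Y_j$ be the number of successes.
    \STATE $a_j\gets\min\bigl\{1,\ \max\{\eps,\ f_j,\ \sqrt{m^\kappa Y_j/h}\}\bigr\}$
  \ENDIF
\ENDFOR
\STATE \label{line:final}Compute an estimate $\hat z$ by Theorem~\ref{thm:dklr}, with one round for each copy of $Z$: select $C_j$ in proportion to weight, and run a trial on it with probability $a_j$. Set $Z=\eps/a_j$ if the trial is run and succeeds, and $Z=0$ otherwise.
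\RETURN $\hat\mu=\rho(\Phi)\hat z/\eps$.
\end{algorithmic}
\end{algorithm}

Each term in the definition of $a_j$ has its own purpose. The square root imitates the Neyman allocation. The term $f_j$ protects against clauses which can succeed but did not do so in the pilot stage. The term $\eps$ keeps $Z$ in $[0,1]$.

For independent variables, we implement a trial with the lazy sampling and fixed-order scan of \cite{BHS}. We set the literals of $C_j$ to true and evaluate $C_1,C_2,\dots$ until a true clause is found, sampling each variable when it is first needed. Afterwards we clear the variables that were assigned.

\section{Analysis of the Algorithm}

The cost of Line~\ref{line:final} depends on the two quantities
\[
G=\sum_j\frac{x_j\theta_j}{a_j},\qquad A=\sum_jx_ja_j .
\]
By \eqref{eq:basic}, we have $G\ge1$ and $A\le1/p$. We first show correctness.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:thin} returns an $(\eps,\delta)$ approximation of $\mu$ for every distribution $\rho$. Conditioned on all earlier lines, Line~\ref{line:final} uses $O(TG/p)$ rounds and $O(TGA)$ trials in expectation.
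\end{lemma}
\begin{proof}
Condition on the earlier lines. A round selects $C_j$ with probability $px_j$, so
\[
\E[Z]=\sum_jpx_j\cdot a_j\theta_j\cdot\frac{\eps}{a_j}=\eps p,\qquad \E[Z^2]=\eps^2pG .
\]
Since $\mu=\rho(\Phi)p$, correctness follows from Theorem~\ref{thm:dklr}. Both $\mathrm{Var}(Z)$ and $\eps\E[Z]$ are at most $\eps^2pG$, so the expected number of rounds is $O(TG/p)$. Each round runs a trial with probability $pA$, and Wald's equation gives the bound on trials.
\end{proof}

Let $g=\tilde\mu/\mu=1/(pN_0)$. In this notation $f_j=h\eps^2g/x_j$.

\begin{observation}\label{obs:crude}
For every order $\pi$, we have $\E[1/g\mid\pi]=2$ and $\E[g\mid\pi]\le1$.
\end{observation}
\begin{proof}
By \eqref{eq:basic}, each trial in Line~\ref{line:crude} succeeds with probability $p$. So $\E[N_0]=2/p$, and $\E[1/N_0]\le\E[1/(N_0-1)]=\sum_{i\ge2}p^2(1-p)^{i-2}=p$.
\end{proof}

The next lemma is where Theorem~\ref{thm:ineq} enters.

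\begin{lemma}\label{lem:pilot}
Let $\rho$ be $b$-balanced. Conditioned on $\pi$ and $g$, we have
\[
\E[A]\le m^\kappa+m\eps+mh\eps^2g,\qquad \E[G]\le3+1/g,\qquad \E[GA]\le\E[G]\,\E[A].
\]
\end{lemma}
\begin{proof}
If $f_j\ge1$ then $a_j\le f_j$. Otherwise $Y_j$ is binomial with parameters $h$ and $\theta_j$, and $\E\sqrt{Y_j/h}\le\sqrt{\theta_j}$ by Jensen's inequality. In both cases $\E[a_j]\le\eps+f_j+m^{\kappa/2}\sqrt{\theta_j}$. Multiplying by $x_j$, summing, and applying Lemma~\ref{lem:two} gives the first bound.

For the second bound, we may ignore clauses with $\theta_j=0$. If $f_j<1$, then
\[
\frac1{a_j}\le
\begin{cases}
1+1/f_j&\text{if $Y_j=0$,}\\[2pt]
1+m^{-\kappa/2}\sqrt{2h/(Y_j+1)}&\text{if $Y_j\ge1$.}
\end{cases}
\]
We have $\E[1/(Y_j+1)]=\frac{1-(1-\theta_j)^{h+1}}{(h+1)\theta_j}\le\frac1{h\theta_j}$ and $\Pr(Y_j=0)\le e^{-h\theta_j}$. By Jensen's inequality again,
\[
\E\Bigl[\frac{x_j\theta_j}{a_j}\Bigr]\le x_j\theta_j+\sqrt2\,m^{-\kappa/2}x_j\sqrt{\theta_j}+\frac{x_j^2\theta_je^{-h\theta_j}}{h\eps^2g}.
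\]
This also holds if $f_j\ge1$, since then $a_j=1$. Summed over $j$, the first two terms contribute at most $1+\sqrt2$. For the third, let $s=2-2/\lambda\in(0,1)$. Since $y^{1-s}e^{-y}\le1$ for $y\ge0$, we have $\theta_je^{-h\theta_j}\le h^{s-1}\theta_j^s$. By Lemma~\ref{lem:two}, the third terms sum to at most
\[
\frac{h^{s-2}}{\eps^2g}=\frac{h^{-2/\lambda}}{\eps^2g}\le\frac1g .
\]

Finally, the values $a_j$ are conditionally independent. So $\E[a_i/a_j]=\E[a_i]\E[1/a_j]$ for $i\ne j$, while $\E[a_j/a_j]=1\le\E[a_j]\E[1/a_j]$. Expanding the product $GA$ gives the third bound.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:thin} is a coverage algorithm. On any formula with a $b$-balanced distribution, its expected number of trials is
\[
O\Bigl(\min\Bigl\{\frac1{p\eps^2},\ \frac{m^\kappa}{\eps^2}+\frac m{\eps^\lambda}\Bigr\}\log\frac1\delta\Bigr),
\]
and its expected work is $O(mw\log(1/\delta)/\eps^2)$.
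\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:correct}. By Lemma~\ref{lem:pilot} and Observation~\ref{obs:crude}, every order $\pi$ has
\[
\E[G\mid\pi]\le5,\qquad
\E[GA\mid\pi]\le5(m^\kappa+m\eps)+4mh\eps^2=O(m^\kappa+m\eps^{2-\lambda}).
\]
Since $A\le1/p$, we also have $\E[GA\mid\pi]\le5/p$. With Lemma~\ref{lem:correct}, this bounds the trials in Line~\ref{line:final}.

Line~\ref{line:crude} runs $2/p\le2m$ trials in expectation. There are at most $mh=O(m\eps^{-\lambda})$ pilot trials. A clause $C_j$ receives pilot trials only if $f_j<1$, that is, only if
\begin{equation}\label{eq:pilotcap}
h<\frac{x_j}{\eps^2g}.
\end{equation}
So the expected number of pilot trials is also at most $2/(p\eps^2)$. This proves the bound on trials.

For the work, fix $\pi$. Let $K_j$ be the expected cost of a trial on $C_j$, and let $K=\sum_jx_jK_j$. A trial on a clause selected in proportion to weight has expected cost $pK$. By Wald's equation, Line~\ref{line:crude} costs $O(m+K)$. By \eqref{eq:pilotcap}, the pilot trials cost at most $2K/\eps^2$ in expectation. Since $a_j\le1$, each round costs $O(1+pK)$, and there are $O(T/p)$ rounds in expectation. Including preprocessing, the expected work given $\pi$ is $O(mw+T(m+K))$.

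It remains to show that $\E[K]=O(mw)$ for a random order. Setting the literals of the selected clause contributes $O(\sum_jx_jW(C_j))=O(mw)$. For a satisfying assignment $\nu$, let $L(\nu)$ be its number of true clauses, and let $S(\nu)$ be the total width of the clauses up to and including the first true one. Up to a constant factor, the scans contribute
\[
\sum_jx_j\,\E[S(\nu)\mid \text{$C_j$ is true}]=\frac1\mu\sum_{\nu\models\Phi}\rho(\nu)L(\nu)S(\nu).
\]
A clause is scanned only if it precedes all other true clauses, which has probability at most $1/L(\nu)$ in a random order. So $L(\nu)S(\nu)$ has expectation at most $mw$, as required.
\end{proof}

The term $m\eps^{-\lambda}$ comes from learning the values $\theta_j$. If they are computed in advance, Theorem~\ref{thm:lower} is matched up to a factor $\log m$ for all $\eps\le1/4$.

\begin{observation}\label{obs:all}
For every formula and every $b$-balanced distribution $\rho$, there is a coverage algorithm, depending on $\rho$ and not necessarily efficient, which runs $O((m^\kappa/\eps^2+m/\eps)\log(1/\delta))$ trials in expectation under $\rho$.
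\end{observation}
\begin{proof}
Fix an order and compute the values $\theta_j$ for $\rho$ by enumeration. Run Line~\ref{line:final} with $a_j=\min\{1,\max\{\eps,\sqrt{m^\kappa\theta_j}\}\}$. The proof of Lemma~\ref{lem:correct} needs only $a_j\in[\eps,1]$, so this is correct for every distribution. Under $\rho$, Lemma~\ref{lem:two} gives $G\le2$ and $A\le m^\kappa+m\eps$.
\end{proof}

\section{Reducing overlap by deleting clauses}

Another way to save trials is to leave the Main Algorithm unchanged and run it on a subformula with less overlap. Theorem~\ref{thm:ineq} also determines how much this can achieve.

\begin{theorem}\label{thm:prune}
Under a $b$-balanced distribution, every formula $\Phi$ with $m$ clauses has a subformula $\Phi'$ with $\mu(\Phi')\ge(1-\eps)\mu(\Phi)$ and
\[
1/p(\Phi')\le m^{\tau}\exp\Bigl(O\bigl(\sqrt{\log m\,\log(1/\eps)}\bigr)\Bigr).
\]
Conversely, there are formulas with $m\to\infty$ clauses and $b$-balanced distributions for which every subformula with $\mu(\Phi')\ge\mu(\Phi)/2$ has $1/p(\Phi')\ge m^{\tau-o(1)}$.
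\end{theorem}
\begin{proof}
If $1/\eps>m$, take $\Phi'=\Phi$ and use $1/p\le m$. Otherwise, let
\begin{equation}\label{eq:rs}
r=1+\eta,\qquad s=\frac{\log(1-(1-b)^r)}{\log b},
\end{equation}
where $\eta=\sqrt{\log(1/\eps)/\log m}\in(0,1]$. These exponents satisfy the hypothesis of Theorem~\ref{thm:ineq}. Fix any order, let $t=(\eps^rm^{1-r})^{1/(r-s)}$, and keep the clauses with $\theta_j\ge t$. By H\"older's inequality and Theorem~\ref{thm:ineq},
\[
\Bigl(\sum_{\theta_j<t}x_j\theta_j\Bigr)^r\le m^{r-1}\sum_{\theta_j<t}x_j^r\theta_j^r\le m^{r-1}t^{r-s}=\eps^r .
\]
We have $\mu(\Phi')\ge\sum_{\theta_j\ge t}\rho(C_j)\theta_j$. This sum is at least $(1-\eps)\mu(\Phi)$ by \eqref{eq:basic}. It is also at least $t\rho(\Phi')$, so $p(\Phi')\ge t$.

To estimate $t$, view $s$ as a function of $\eta\in[0,1]$. It is smooth and decreasing, with $s(0)=1$ and $s'(0)=1-1/\tau$. Thus $r-s\ge\eta$ and $r-s=\eta/\tau+O(\eta^2)$. It follows that $1/t\le m^{\tau+O(\eta)}\eps^{-2/\eta}$, which is the stated bound.

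For the converse, take $\Psi_{\ell,k}$ with $k=\lfloor(1-b)\ell\rfloor$. Let $X$ count the true variables among $v_1,\dots,v_\ell$, and let $D=\lceil2\sqrt\ell\rceil$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $\mu(\Phi)\ge1/4$ and $\mu(\Phi')\ge1/8$. Chebyshev's inequality gives $\Pr(X>k+D)\le1/16$. Hence, with probability at least $1/16$, the formula $\Phi'$ is true and $X\le k+D$.

Conditioned on any one clause, the event $X\le k+D$ has probability at most $(\ell+1)^Db^{\ell-k-D}$. A union bound over the clauses of $\Phi'$ gives
\[
\frac1{p(\Phi')}\ge\rho(\Phi')\ge\frac{b^{-(\ell-k-D)}}{16(\ell+1)^D}=\exp\bigl(b\log(1/b)\,\ell-o(\ell)\bigr).
\]
By Stirling's formula and \eqref{eq:lambdatau}, this is $m^{\tau-o(1)}$ for $m=\binom\ell k$.
\end{proof}

We can bound the number of remaining clauses in the same way.

\begin{proposition}\label{prop:sparse}
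Let $\Phi$ be an unweighted formula whose clauses have width at most $k$, and let $2^{-k}\le\eps\le1/4$. Then $\Phi$ has a subformula $\Phi'$ with at most $4^{k+O(\sqrt{k\log(1/\eps)})}$ clauses and $\mu(\Phi')\ge(1-\eps)\mu(\Phi)$. For some such $\Phi$, every subformula with $\mu(\Phi')\ge\mu(\Phi)/2$ has at least $4^{k-o(k)}$ clauses.
\end{proposition}
\begin{proof}
Use \eqref{eq:rs} with $b=1/2$ and $\eta=\sqrt{\log_2(1/\eps)/k}\le1$. Fix an order and let $y_j=x_j\theta_j$. Since $x_j\ge2^{-k}$, Theorem~\ref{thm:ineq} gives $\sum_jy_j^s\le2^{k(r-s)}$. Keep the clauses with $y_j\ge t$, where $t^{1-s}=\eps\,2^{-k(r-s)}$. There are at most $1/t$ of them, and the deleted clauses have $\sum y_j\le t^{1-s}2^{k(r-s)}=\eps$.

Here $1-s=\log_2(2-2^{-\eta})$, which is $\eta+O(\eta^2)$ and at least $\eta/2$ on $[0,1]$. Therefore
\[
\log_2(1/t)=\frac{k(r-s)+\log_2(1/\eps)}{1-s}\le2k+O(\eta k).
\]

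For the lower bound, take $\Psi_{2k-2,k-1}$, which has width $k$. The proof of Theorem~\ref{thm:prune} shows that $\rho(\Phi')\ge2^{k-o(k)}$, and each clause has weight $2^{-k}$.
\end{proof}

\section{Discussion}

\paragraph{Sharpness of the inequality.}
The condition on $r$ and $s$ in Theorem~\ref{thm:ineq} cannot be weakened. In any order, $\Psi_{\ell,k}$ has $\sum_jx_j^r\theta_j^s\ge\binom\ell k(1-b)^{rk}b^{s(\ell-k)}$. These bounds are terms of the binomial expansion of $((1-b)^r+b^s)^\ell$. If the condition fails, one of them exceeds one for large $\ell$.

\paragraph{The role of the weights.}
In \cite{BHS}, the parameter $b$ enters only through a factor $\log(1/b)$ in the randomness bound. For the optimal number of trials it determines the exponent. For any fixed $\sigma\in(1/2,1)$ we have $(1-b)^{2\sigma}+b^\sigma>1$ when $b$ is small, so $\kappa\to1$ as $b\to0$. Thus, for unrestricted independent weights, no coverage algorithm improves the worst-case trial count of the Main Algorithm by a power of $m$.

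\paragraph{Remaining gaps.}
The factor $\log m$ between Theorems~\ref{thm:lower} and~\ref{thm:upper} remains open. The Thinned Algorithm reduces the number of sampled assignments, but its work bound is the same as that of L-KLM, and we have not tested it experimentally. Our lower bounds concern sampling from the given clauses, so they do not cover methods that first rewrite the formula with different clauses.

\appendix

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:proof}

We use induction on the number of variables, with a two-point inequality at each step. This is a standard scheme for sharp inequalities on the cube; see for example \cite{KT}. Restrictions are also the tool with which \cite{LWZ} bound the distribution of the first true clause. Our induction uses three smaller formulas: the two restrictions of a variable, and the formula obtained by deleting every clause that mentions it. When each event ``$C_j$ is the first true clause'' is itself a conjunction of literals, the unweighted statement is a form of the set-pair inequality of \cite{Tuza}.

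\begin{lemma}\label{lem:range}
If $0<s<1<r$ and $(1-b)^r+b^s\le1$, then $u^r+(1-u)^s\le1$ for all $u\in[0,1-b]$.
\end{lemma}
\begin{proof}
Let $\psi(u)=u^r+(1-u)^s-1$, so that $\psi(0)=\psi(1)=0$. On $(0,1)$, the derivative of $\psi$ has the sign of $ru^{r-1}(1-u)^{1-s}-s$. The function $u^{r-1}(1-u)^{1-s}$ vanishes at both ends, and it strictly increases and then strictly decreases. As $\psi(0)=\psi(1)$, the derivative is positive somewhere. So $\psi$ first decreases from zero, then increases, and finally decreases to zero. Hence $\{u\in[0,1):\psi(u)\le0\}$ is an interval containing $0$. By hypothesis it contains $1-b$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $y\ge z\ge0$ and $u\in[0,1]$. For $0<t\le1$,
\[
(uy+(1-u)z)^t\le u^ty^t+(1-u^t)z^t .
\]
For $t\ge1$, the reverse inequality holds.
\end{lemma}
\begin{proof}
Consider two intervals of length $u(y-z)$, one starting at $z$ and one starting at $uz\le z$. The increments of the $t$-th power over them are $(uy+(1-u)z)^t-z^t$ and $u^t(y^t-z^t)$, respectively. If $t\le1$, concavity shows that the first is at most the second. If $t\ge1$, convexity shows the reverse.
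\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
For the induction, we allow $\Phi$ to be any finite list of clauses, possibly with repetitions and with empty clauses, which are always true. Let $d_j=\rho(C_j)\theta_j$ be the probability that $C_j$ is the first true clause of the list, and define
\[
F(\Phi)=\sum_j\rho(C_j)^{r-s}d_j^{\,s}=\sum_j\rho(C_j)^r\theta_j^s .
\]
We must show that $F(\Phi)\le\mu(\Phi)^r$. If the list is empty, both sides are zero. If it is non-empty and there are no variables, then $d_1=1$ and all other $d_j$ vanish, so both sides are one.

Otherwise, choose a variable $v$, and let $u_i$ be the probability that $v=i$ for $i\in\{0,1\}$. Let $\Phi_i$ be the list obtained by setting $v=i$: clauses that become false are deleted, and the literal on $v$ is removed from the others. Let $\Phi_*$ be the list of clauses that do not mention $v$. All three lists inherit their order from $\Phi$. Define
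\[
\omega_0=u_0^r,\qquad\omega_1=u_1^r,\qquad\omega_*=1-\omega_0-\omega_1 .
\]
Since $r>1$, we have $\omega_*\ge0$.

We first show, clause by clause, that
\begin{equation}\label{eq:step}
F(\Phi)\le\omega_0F(\Phi_0)+\omega_1F(\Phi_1)+\omega_*F(\Phi_*).
\end{equation}
Suppose that $C_j$ requires $v=i$. Among the three lists, it appears only in $\Phi_i$. Both $\rho(C_j)$ and $d_j$ are $u_i$ times the corresponding quantities in $\Phi_i$. So its term in $F(\Phi)$ is exactly $\omega_i$ times its term in $F(\Phi_i)$.

Now suppose that $C_j$ does not mention $v$. It appears in all three lists with the same weight. Let $e_0,e_1,e_*$ be the probabilities that it is the first true clause in each of them. Then $d_j=u_0e_0+u_1e_1$. Since $\Phi_*$ is a sublist of both $\Phi_0$ and $\Phi_1$, we have $e_*\ge\max\{e_0,e_1\}$. By symmetry, assume that $e_0\ge e_1$. Since $u_1\le1-b$, Lemma~\ref{lem:range} gives $u_0^s\le1-\omega_1$. Together with Lemma~\ref{lem:twopoint}, this yields
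\[
d_j^{\,s}\le u_0^se_0^s+(1-u_0^s)e_1^s
\le(1-\omega_1)e_0^s+\omega_1e_1^s
\le\omega_0e_0^s+\omega_1e_1^s+\omega_*e_*^s .
\]
Multiplying by $\rho(C_j)^{r-s}$ completes the proof of \eqref{eq:step}.

Let $\mu_0,\mu_1,\mu_*$ be the probabilities that the three lists contain a true clause. Then $\mu(\Phi)=u_0\mu_0+u_1\mu_1$ and $\mu_*\le\min\{\mu_0,\mu_1\}$. Choose $i$ with $\mu_i\ge\mu_{1-i}$. By \eqref{eq:step}, the induction hypothesis, and Lemma~\ref{lem:twopoint} with $t=r$,
\begin{align*}
F(\Phi)&\le\omega_0\mu_0^r+\omega_1\mu_1^r+\omega_*\mu_*^r\\
&\le u_i^r\mu_i^r+(1-u_i^r)\mu_{1-i}^r
\le(u_i\mu_i+u_{1-i}\mu_{1-i})^r=\mu(\Phi)^r .\qedhere
\end{align*}
\end{proof}

\end{document}
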